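# Threshold between random-matrix and percolation fluctuations at the critical point of mean-field Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Ising spins in zero field with independent, identically distributed, symmetric couplings, whose law may depend on $N$. We prove that the critical spectrum of the exact susceptibility matrix has the same limit as in the Gaussian Sherrington-Kirkpatrick model, a functional of the Airy$_1$ point process, if and only if $N^{1/3}[1-N\mathbb E\tanh^4(\beta_cJ)]\to\infty$. For Pareto couplings with tail exponent $\mu$, the threshold is at $\mu\asymp N^{-1/3}$. On that scale we construct a family of limits which joins the Airy limit continuously to Aldous's multiplicative coalescent. In the two extreme regimes we find the limit law of a pseudo-critical temperature, defined by the time the largest susceptibility eigenvalue spends below a given level. In a further limit on the level, taken after $N\to\infty$, its fluctuations become Tracy-Widom in one regime and Gumbel in the other.

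## I. Introduction

A finite disordered sample has no critical point. It does have a temperature around which its response becomes large, and this temperature changes from sample to sample. Castellana and Zarinelli [1] proposed to treat these changes, in the Sherrington-Kirkpatrick (SK) model, as a problem of extreme value statistics. Starting from the Plefka expansion [2], they argued that the minimal eigenvalue of the inverse susceptibility matrix is
$$\lambda=(1-\beta)^2+\beta N^{-2/3}\phi ,\tag{1}$$
where $-\phi$ has the Tracy-Widom (TW) law of the Gaussian Orthogonal Ensemble (GOE) [3]. They then asked about couplings whose density decays as $|J|^{-1-\mu}$. The largest eigenvalue of such a matrix leaves the TW class at $\mu=4$ [4]. Is there also a threshold in $\mu$ for the fluctuations of the critical temperature?

Much has since been learned about light-tailed couplings. Billoire et al. [5] found numerically that pseudo-critical temperatures fluctuate on the scale $N^{-1/3}$, rather than the scale $N^{-2/3}$ proposed in [1]. Building on results for the spherical model [6,7], Du and Huang [8,9] proved that the overlap of the Gaussian model at $\beta=1$ has a limit constructed from the Airy$_1$ point process. Free-energy and overlap results were then extended to dense non-Gaussian couplings under moment conditions [10,11]. For diluted [12] and Lévy [14] spin glasses, the rigorous overlap results we know of [13,15] do not describe the critical window.

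A second theory has the same exponents. The Erdős-Rényi graph has a critical window of width $N^{-1/3}$, in which its components have size $N^{2/3}$ and follow the multiplicative coalescent [16]. Spin glasses with extremely broad couplings reduce to percolation [17], and a crossover from weak to strong disorder on the scale $N^{1/3}$ is known for optimal paths in networks [18].

Here we find the exact boundary of the random-matrix regime among all symmetric i.i.d. coupling laws, with no moment or tightness assumption. For pure power laws we determine what lies on the boundary and beyond it. The two critical theories turn out to be the endpoints of one continuous family.

## II. The model

Let $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with $\sigma_i=\pm1$. The couplings are i.i.d. and symmetric, their law may depend on $N$, and $N\mathbb P(J\ne0)>1$. The susceptibility matrix is $\chi_{ij}=\langle\sigma_i\sigma_j\rangle$. Its inverse is the Hessian studied in [1], with no truncation of the Plefka expansion.

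Define $\beta(t)$ by
$$N\,\mathbb E\tanh^2(\beta(t)J)=1+tN^{-1/3},\tag{2}$$
and put
$$\beta_c=\beta(0),\qquad A_k=N\,\mathbb E\tanh^k(\beta_cJ),\qquad \delta=1-A_4 .$$
Let $\Lambda^N(t)\in\ell^2$ be the decreasing list of eigenvalues of $N^{-2/3}\chi$ at $\beta(t)$. Convergence of $\Lambda^N$ will mean joint convergence in law, in $\ell^2$, at any finite set of values of $t$.

We now define the random-matrix limit. Let $\phi_1<\phi_2<\cdots$ be the reflected Airy$_1$ points, that is, the limit of $n^{2/3}(2-\lambda_k)$ for an $n\times n$ GOE matrix with edge at $2$. Thus $-\phi_1$ has the TW law. Set $d_k=\phi_k-\phi_1$ and $\bar\phi_k=(3\pi k/2)^{2/3}$. Almost surely $\phi_k/\bar\phi_k\to1$, and the limit
$$\Xi=\lim_{K\to\infty}\Big(\sum_{k=2}^K d_k^{-1}-\tfrac2\pi\bar\phi_K^{1/2}\Big)$$
exists ([6]; [9, Props. 1.3 and 1.4]). For independent standard Gaussians $g_k$, let $\Sigma=\sum_{k\ge2}(g_k^2-1)/d_k$. With $u=t/2-\Xi$, define
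$$\Lambda_1^\infty(t)=\frac{\mathbb E_g(u-\Sigma)_+^{1/2}}{\mathbb E_g(u-\Sigma)_+^{-1/2}},\qquad 
\Lambda_k^\infty(t)=\frac{\mathbb E_g\,g_k^2\,(u-\Sigma)_+^{-1/2}}{d_k\,\mathbb E_g(u-\Sigma)_+^{-1/2}}\quad(k\ge2),\tag{3}$$
where $x_+^{p}=x^p\mathbf 1_{x>0}$. At $t=0$ these are the variances of the conditioned Gaussian sequence of [9].

**Theorem 1.** *(i) If $N^{1/3}\delta\to\infty$, then $\Lambda^N$ converges to $\Lambda^\infty$.*

*(ii) Otherwise, $\Lambda^N(0)$ does not converge in law to $\Lambda^\infty(0)$.*

In case (i), Eq. (2) is solvable for large $N$ because $N\mathbb P(J\neq0)\ge 2A_2-A_4=1+\delta$. As an example, couplings $\pm1$ on an Erdős-Rényi graph with edge probability $c_N/N$ have $\delta=1-1/c_N$. The Airy limit then holds exactly when $c_N-1\gg N^{-1/3}$.

Next, let $x_1(t)\ge x_2(t)\ge\cdots$ be the standard multiplicative coalescent [16]. At time $t$ these are the lengths of the excursions of $B_s+ts-s^2/2$ above its running minimum, where $B$ is a Brownian motion. Two masses $x,x'$ merge at rate $xx'$. We call *mass* of a set of vertices its size divided by $N^{2/3}$. Aldous proved that the component masses of $G(N,(1+tN^{-1/3})/N)$ converge in law in $\ell^2$ to $x(t)$.

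For $0<\gamma<\infty$ we put a spin glass on the coalescent. Take $m$ spins with masses $x_i=x_i(-L)$. Join $i$ and $j$ by a Poisson process of bonds, with birth times $v\in[-L,L']$ and intensity $x_ix_j\,dv$. Give each bond a uniform sign and the strength
$$\beta|J|=\exp\Big(c_0+\frac{t-v}{\gamma}\Big),\qquad c_0=\int_0^\infty\log x\;d(\tanh^2x).\tag{4}$$
Let $\Lambda^{\gamma;m,L,L'}(t)$ be the spectrum of the matrix $\sqrt{x_ix_j}\,\langle\sigma_i\sigma_j\rangle$.

**Theorem 2.** *Let $\mathbb P(|J|>x)=x^{-\mu}/N$ for $x\ge N^{-1/\mu}$, where $\mu=\mu_N>0$ and $\mu N^{1/3}\to\gamma\in[0,\infty]$. Then $\Lambda^N$ converges to a limit $\Lambda^\gamma$, as follows.*

- *For $\gamma=\infty$, in particular for every fixed $\mu>0$, the limit is (3).*
- *For $\gamma=0$, it is the multiplicative coalescent $x(t)$.*
- *For $0<\gamma<\infty$, it is the limit of $\Lambda^{\gamma;m,L,L'}$: the Prokhorov distance between the two vanishes under $\lim_{L'}\limsup_L\limsup_m$.*

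*The finite-dimensional laws of $\Lambda^\gamma$ are continuous in $\gamma\in[0,\infty]$, and differ from those of $\Lambda^\infty$ for every finite $\gamma$.*

The scale of $J$ is immaterial here, since (2) absorbs it.

Section III proves Theorem 1(i). Section IV proves Theorems 1(ii) and 2. Section V treats the pseudo-critical temperature, and Section VI discusses the results. Three auxiliary statements are proved in the Appendices.

## III. Finite-size analysis of the susceptibility above the threshold

Assume $N^{1/3}\delta\to\infty$, and put
$$\tau=1-A_6,\qquad n=\lceil N\tau^3\rceil .$$
The differences $A_k-A_{k+2}$ decrease along even $k$, so $\delta\le\tau\le2\delta$ and $n\to\infty$. We shall compare the system with a Gaussian SK model of only $n$ spins. Since $n$ may diverge arbitrarily slowly, every error must be controlled in terms of $n$ alone. The argument combines Lindeberg replacement and the cavity method [20] with the use of barely subcritical clusters as building blocks, an idea from random graph theory [16,19].

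Fix $t_1,\dots,t_r$. A *block* is a list of $r$ replicas at these temperatures, and we only ever use a bounded number of blocks. For a replica $a$, write
$$\theta_a=\tanh(\beta(t_a)J),\qquad \bar\beta_a=(1+t_an^{-1/3})^{1/2}.$$
The letters $T,U,V$ denote nonempty sets of replicas of even size. We put $\theta^T=\prod_{a\in T}\theta_a$, $\sigma_i^T=\prod_{a\in T}\sigma_i^a$, and $\sigma_e^T=\sigma_i^T\sigma_j^T$ for a bond $e=ij$. A *triangle* consists of the three pairs inside a set of three replicas. The symbol $\tilde O(x)$ denotes a quantity bounded by $x\,n^{o(1)}$.

### A. Clusters of strong bonds

Declare each bond *strong* with probability $\tanh^4(\beta_cJ)$, independently, and *weak* otherwise. The strong bonds form the graph $G(N,(1-\delta)/N)$, whose components we call *clusters*. We condition on the strong bonds and their values. The weak couplings are then i.i.d. and symmetric, and we put
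$$\vartheta_T=\mathbb E[\theta^T\mid\text{weak}],\qquad \vartheta_a=\mathbb E[\theta_a^2\mid\text{weak}].$$
Let $\pi_B$ be the Gibbs average for the strong bonds of a cluster $B$, with independent replicas at their own temperatures.

To the $N$ *old* sites we add $n$ *new* sites. Each new site is a cluster by itself, with $\pi_B$ uniform. We assign weights as follows.

- An old site has $w_i=(\tau/N)^{1/2}$ and $w_{i,T}=\vartheta_T^{1/2}$.
- A new site has $w_i=n^{-1/2}$ and $w_{i,\{a,b\}}=(\bar\beta_a\bar\beta_b/n)^{1/2}$, while $w_{i,T}=0$ if $|T|\ge4$.

For a cluster $B$, set
$$w_B=\sum_{i\in B}w_i,\quad q_T=\sum_{i\in B}w_{i,T}\sigma_i^T,\quad s_T^B=\pi_B(q_T^2),\quad s^B_{TUV}=\pi_B(q_Tq_Uq_V).$$
Write $s_T$ and $s_{TUV}$ for the sums over old clusters. The next lemma is proved in Appendix A.

**Lemma 1.** *We have $w_{i,T}\le Cw_i\le C'n^{-1/2}$, and*
$$\vartheta_a=\tfrac\tau N\big(1+O(n^{-1/3})\big),\qquad \vartheta_{\{a,b\}}=\sqrt{\vartheta_a\vartheta_b}\,\big(1+O(n^{-2/3})\big).$$
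*With probability tending to one, the following hold.*

*(a) $\max_B w_B=\tilde O(n^{-1/2})$ and $\sum_B w_B^2\le C$. Clusters that are not trees contribute $\tilde O(n^{-1})$ to this sum.*

*(b) $s_{\{a,b\}}=\bar\beta_a\bar\beta_b+\tilde O(n^{-1/2})$, and $s_{TUV}=n^{-1/2}(1+O(n^{-1/3}))$ for triangles.*

*(c) $s_T\le 4/(|T|+2)+o(1)$ for $|T|\ge4$.*

We work on this event. Part (b) says that the old clusters and the new sites have matching second and third moments of pair overlaps.

### B. The interpolating system

For $\alpha\in[0,1]$, let each old cluster be present with probability $1-\alpha$ and each new site with probability $\alpha$, independently. Present sites interact as follows.

- Old sites keep their bonds.
- Two new sites have $\theta_a=\tanh(\bar\beta_ag/\sqrt n)$, with $g$ standard Gaussian.
- An old and a new site have $\theta_a=\pm(\vartheta_a\bar\beta_a^2/n)^{1/4}$, with a uniform sign common to all $a$.

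By Lemma 1, every bond that is not strong satisfies
$$\mathbb E\,\theta_{ij}^T=w_{i,T}w_{j,T}+O(n^{-2/3}w_iw_j).\tag{5}$$
Replica $a$ has the unnormalized measure $\prod_B\pi_B\cdot\prod_e(1+\theta_{e,a}\sigma_e^a)$, where $e$ runs over those bonds. Its total mass is $Z_a$, and $\langle\cdot\rangle$ denotes the normalized average over independent replicas. The overlaps are
$$Q_T=\sum_{i\text{ present}}w_{i,T}\sigma_i^T,\qquad \hat Q_T=n^{-1/6}Q_T .$$

We modify the measure of a block in two ways. First, we multiply it by a fixed polynomial $P\ge1$ in the pair overlaps $\hat Q_T$ of the block. This will let us treat unbounded observables. Second, we add a *void* state, in which all spins of the block are $0$, with weight $\zeta$. Here $\log(1/\zeta)$ is an independent uniform variable on $[\log^2n,2\log^2n]$. This discards samples in which some $Z_a$ is very small.

Let $[\cdot]$ be the resulting normalized average over independent blocks, and let $\nu=\mathbb E[\cdot]$. Write $\nu_B^+$ or $\nu_B^-$ when $B$ is forced to be present or absent. Let $\iota_j$ indicate that block $j$ is not void, and $\iota_T$ that no block meeting $T$ is void. With $\mathcal Z=\langle P\rangle\prod_{a\le r}Z_a$, we have $[\iota_1]=\mathcal Z/(\mathcal Z+\zeta)$. Since $\int[\iota_1](1-[\iota_1])\,d\log\zeta=1$,
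$$\nu(|\iota_T-\iota_1|)=O(1/\log^2n).\tag{6}$$

Appendix B proves the following bound by comparison with percolation. This bound and all later ones are uniform in $\alpha$ and $B$.

**Lemma 2.** *There is $\rho=\tilde O(n^{1/6})$ such that, whenever $|v_i|\le w_i$,*
$$\nu\Big(\exp\Big(\rho^{-1}\Big|\sum_{i\text{ present}}v_i\sigma_i^T\Big|\Big)\Big)=\tilde O(1).$$
*The same holds for $\nu_B^\pm$.*

In particular, every fixed moment of $\hat Q_T$ is $\tilde O(1)$.

From now on, $f$ is either the constant $1$ or $\iota_1f_0/P$, where $f_0$ is a polynomial in the pair overlaps $\hat Q_T$ of block 1 with $|f_0|\le P$. Our aim is the following.

**Proposition 3.** *Uniformly in $\alpha$, $\frac{d}{d\alpha}\nu(f)\to0$.*

### C. Adding one cluster

Fix $B$, and let $[\cdot]_\pm$ be the averages with and without it. Let $[\cdot]_0$ be $[\cdot]_-$ together with independent spins on $B$, drawn from $\pi_B$ and set to zero in void blocks. Inside $[\cdot]_0$, the symbol $Q$ stands for the overlaps without $B$, so the full overlaps are $Q+q$.

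Let $\Gamma_j$ be the product of the factors $1+\theta_{e,a}\sigma_e^a$ over the replicas of block $j$ and the non-strong bonds touching $B$. For $m$ blocks, put $\mathbf P=P_1\cdots P_m$, where $P_j$ is $P$ evaluated on block $j$. Adding $B$ multiplies the normalization by $D=[\Gamma_1P_1(Q+q)/P_1(Q)]_0$. For any function $g$ of $m$ blocks,
$$D^m[g]_+=\big[g\,\Gamma_1\cdots\Gamma_m\,\mathbf P(Q+q)/\mathbf P(Q)\big]_0 .\tag{7}$$

Call $G$ *admissible* if $G\mathbf P$ is a fixed polynomial in the $\hat Q_T$ and $\iota_j$. Put $\partial_T^*G=\mathbf P^{-1}\partial(G\mathbf P)/\partial Q_T$.

**Lemma 4.** *For admissible $G$, with sums over sets inside the first $m$ blocks,*
$$\begin{aligned}\mathbb E\,D^m[G]_+=\nu_B^-\Big(&G+\sum_Tc_T^B\iota_TG+\sum_Ts_T^B\big(\tfrac12Q_T^2G+Q_T\partial_T^*G\big)\\&+\tfrac16\sum_{T,U,V}s^B_{TUV}Q_TQ_UQ_VG\Big)+\tilde O(w_B^2n^{-1/3}).\end{aligned}\tag{8}$$
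*The coefficients are*
$$c_T^B=\sum_{e\subset B\text{ weak}}\vartheta_T\,\pi_B(\sigma_e^T)-\tfrac12\,\mathbb E\sum_{e\text{ leaving }B}(\mathbb E\theta_e^T)^2=O(w_B^2),$$
*where the outer expectation is over the set of present clusters.*

*Proof.* Averaging $\Gamma_1\cdots\Gamma_m$ over the bonds touching $B$ gives $\prod_e(1+y_e)$, where $y_e=\sum_T\mathbb E\theta_e^T\,\sigma_e^T=O(w_iw_j)$. Write this product as $e^{X+Y}$, with $X=\sum_Tq_TQ_T$. Then
$$Y=Y_0+\sum_{e\subset B}y_e-\tfrac12\sum_{e\text{ leaving }B}y_e^2+O(w_B^2/n),$$
where $Y_0$ collects the errors in (5) on the bonds leaving $B$. The two displayed sums are $O(w_B^2)$. By Lemmas 1 and 2, in every $L^p$,
$$X=\tilde O(w_Bn^{1/6}),\qquad Y=\tilde O(w_Bn^{-1/2}),\qquad e^{|X|+|Y|}=\tilde O(1).$$

The measure $\pi_B$ is invariant under a global flip of any one replica. Hence $Y_0$, and the terms of $y_e^2$ with two different sets, have zero $\pi_B$-average. The random sum $\sum_{e\text{ leaving }B}(\mathbb E\theta^T_e)^2$ has variance at most $Cw_B^4\sum_{B'}w_{B'}^4$. Therefore, in $L^2$,
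$$\pi_B(Y)=\sum_Tc_T^B\iota_T+\tilde O(w_B^2n^{-1/2}).$$

Let $\Psi(q)=e^X(G\mathbf P)(Q+q)/\mathbf P(Q)$. The bounds above give
$$\Psi(q)e^Y=\Psi(q)+GY+\tilde O(w_B^2n^{-1/3}).$$
Expand $\Psi$ to third order at $q=0$. The remainder is $\tilde O(w_B^4n^{2/3})=\tilde O(w_B^2n^{-1/3})$. Under $\pi_B$, the linear and off-diagonal quadratic terms vanish. Each derivative of $G\mathbf P$ costs a factor $n^{-1/6}$. So quadratic terms with two such derivatives, and cubic terms with at least one, belong to the error. Since $Q_T$ vanishes when $\iota_T=0$, what remains is (8). ∎

To remove the factor $D^m$ we use Hölder's inequality:
$$\Big|\nu_B^+(g)-\mathbb E\big(1-(1-D^m)^6\big)[g]_+\Big|\le\big(\mathbb E(1-D^m)^8\big)^{3/4}\,\nu_B^+(g^4)^{1/4}.\tag{9}$$
The polynomial $1-(1-y)^6$ has no constant term, and its coefficients sum to one. By (8), $\mathbb ED^m[G]_+=\nu_B^-(G)+\tilde O(n^{-2/3})$. Taking $G=1$ gives $\mathbb E(1-D^m)^8=\tilde O(n^{-2/3})$. Since $\nu$ is a mixture of $\nu_B^+$ and $\nu_B^-$, we obtain
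$$\nu_B^\pm(G)=\nu(G)+\tilde O(n^{-1/2})\qquad\text{for admissible }G.\tag{10}$$

We also need a cancellation. Let $\Pi(y)=\sum_m\Pi_my^m$ have a zero of order at least four at $y=1$. In (8) with $G=1$, a term involving exactly $j$ blocks occurs $\binom mj$ times, and $\sum_m\Pi_m\binom mj=0$ for $j\le3$. Thus
$$\text{the constant, pair and triangle terms cancel in }\mathbb E\,\Pi(D).\tag{11}$$

### D. Overlaps of four or more replicas

These overlaps have no counterpart in the Gaussian model. They contribute to $\frac d{d\alpha}\nu(f)$ at order one, but they decouple from $f$.

**Lemma 5.** *For $|T|\ge4$,*
$$\nu(fQ_T^2)=\omega_T\,\nu(f\iota_1)+o(1),\qquad \omega_T=\sum_{j\ge1}\big((1-\alpha)s_T\big)^j .$$

*Proof.* Let $x_m=1+\max\nu(Q_T^2)$, the maximum being over $|T|\ge4$ inside $m$ blocks. A cubic term of (8) other than a triangle either vanishes or contains a set of size at least four. By the Cauchy-Schwarz inequality, for $G=f$ it is $\tilde O(w_B^2n^{-1/6}x_m^{1/2})$. With (10) and (11), this gives
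$$\mathbb E(1-D^m)^8\le Cw_B^2\,x_{8m}.\tag{12}$$

Only old clusters contribute to $Q_T$, so
$$\nu(fQ_T^2)=(1-\alpha)\sum_{B\text{ old}}\nu_B^+(fq_TQ_T).$$
In the notation of Lemma 4 with $G=f$, we have $\Psi(q)e^Y=f(Q)(1+X)+\tilde O(w_Bn^{-1/6})$. Multiply this by $q_T(Q_T+q_T)$ and average. For every fixed $m'\ge m$,
$$\mathbb E\,D^{m'}[fq_TQ_T]_+=s_T^B\,\nu_B^-(fQ_T^2+f\iota_T)+\tilde O(w_B^2n^{-1/6}x_m).$$
By (12), the right side of (9) is $\tilde O(w_B^{5/2}n^{1/6}x_{8m})=\tilde O(w_B^2n^{-1/12}x_{8m})$. Summing over $B$ and using (10), we get
$$\nu(fQ_T^2)=(1-\alpha)s_T\,\nu(fQ_T^2+f\iota_T)+\tilde O(n^{-1/12})\,x_{8m}.\tag{13}$$

Lemma 1(c) gives $s_T\le3/4$. With $f=1$, Eq. (13) yields $x_m\le C+\tilde O(n^{-1/12})x_{8m}$. Lemma 2 gives $x_{m'}=\tilde O(n^{1/3})$ for every $m'$, so five iterations show that $x_m=O(1)$. Now solve (13) and use (6). ∎

### E. Completion of the proof

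*Proof of Proposition 3.* Put $\kappa_T^B=c_T^B$ for pairs, and $\kappa_T^B=c_T^B+\frac12s_T^B\omega_T$ for $|T|\ge4$. Equations (6), (8), (10) and Lemma 5 give
$$\begin{aligned}\mathbb E\,D^m[f]_+-\nu_B^-(f)={}&\nu(f\iota_1)\sum_T\kappa_T^B+\sum_{|T|=2}s_T^B\,\nu\big(\tfrac12Q_T^2f+Q_T\partial_T^*f\big)\\&+\tfrac16\sum_{\text{triangles}}s^B_{TUV}\,\nu(Q_TQ_UQ_Vf)+o(w_B^2).\end{aligned}\tag{14}$$

Large frustrated couplings can make $D$ arbitrarily small, and (9) is now too crude. We use instead
$$\Pi(y)=(1-y)^4(1-2^{-r}y)^M\ge0,\qquad M\text{ even}.$$
We claim that for every $\eta>0$ there is an $M$ such that
$$\sum_B\mathbb E\,\Pi(D)\le\eta+o(1).\tag{15}$$

Let $\mathfrak s$ be the measure on $[-1,1]^r$ obtained by summing, over old clusters $B$ and $i,j\in B$, the law of $z_a=\theta_a\pi_B(\sigma_i^a\sigma_j^a)$ with $\theta$ weak. It is symmetric under $z\mapsto-z$, and its moments are $\int z^Td\mathfrak s=s_T$. Let $\mathfrak M=\sum_{j\ge1}\mathfrak s^{*j}$, where $*$ is convolution for coordinatewise multiplication. For even $L\ge4$, Lemma 1(c) gives
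$$\int z_a^L\,d\mathfrak M\le\frac4{L-2}+o(1).\tag{16}$$

For $|T|\ge4$, the numbers $\sum_B\kappa_T^B$ are the moments of a symmetric signed measure bounded above by $\mathfrak M$. Indeed, the first part of $c^B_T$ comes from a portion of $\mathfrak s$, and the second from a negative measure. The term $\frac12s_T\omega_T$ comes from $\frac12\sum_{j\ge2}(1-\alpha)^{j-1}\mathfrak s^{*j}$. Therefore (11) and (14), with $f=1$, yield
$$\sum_B\mathbb E\,\Pi(D)\le\int\Pi\Big(\prod_{a\le r}(1+z_a)\Big)d\mathfrak M+o(1).$$
Where all $|z_a|\le1-1/L$, the integrand is at most $C(1-(2L)^{-r})^M\sum_az_a^4$. Elsewhere it is at most $C\sum_az_a^L$. The constant depends only on $r$. By (16), choosing $L$ and then $M$ large proves (15).

Now
$$\frac d{d\alpha}\nu(f)=\sum_B\pm\big(\nu_B^+(f)-\nu_B^-(f)\big),$$
with $+$ for new sites and $-$ for old clusters. The polynomial $1-\Pi$ vanishes at $0$ and equals one at $1$. By (15), replacing each $\nu_B^+(f)$ with $\mathbb E(1-\Pi(D))[f]_+$ costs at most $\eta+o(1)$ in total. We can then apply (14).

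By Lemma 1(b), the signed sum of the pair terms is $\tilde O(n^{-1/2}n^{1/3})$, and that of the triangle terms is $\tilde O(n^{-5/6}n^{1/2})$. Hence
$$\Big|\frac d{d\alpha}\nu(f)-\kappa\,\nu(f\iota_1)\Big|\le\eta+o(1),$$
where the number $\kappa$ does not depend on $f$. For $f=1$ the derivative is zero, so $|\kappa|\,\nu(\iota_1)\le\eta+o(1)$. Since $|f|\le1$, it follows that $|\frac d{d\alpha}\nu(f)|\le2\eta+o(1)$. ∎

At $\alpha=1$ we have the Gaussian model, which is treated in Appendix C.

**Lemma 6.** *Consider the Gaussian SK model with $n$ spins, couplings of variance $1/n$, and inverse temperature $(1+tn^{-1/3})^{1/2}$. The spectrum of $n^{-2/3}\chi$ converges to $\Lambda^\infty$. Each Gibbs moment of $n^{-2/3}\sigma^1\!\cdot\sigma^2$ is tight. With probability tending to one, $Z_a\ge\exp(-\log^{7/4}n)$.*

*Proof of Theorem 1(i).* By Lemma 6, $\nu(\iota_1)\to1$ at $\alpha=1$. Proposition 3 with $f_0=P$ gives the same at $\alpha=0$. So the void state can be dropped, and the values of $\mathbb E(\langle f_0\rangle/\langle P\rangle)$ in the two models differ by $o(1)$.

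For $p\ge2$,
$$\operatorname{Tr}\chi^p=\langle(\sigma^1\!\cdot\sigma^2)(\sigma^2\!\cdot\sigma^3)\cdots(\sigma^p\!\cdot\sigma^1)\rangle .$$
Up to deterministic factors $1+o(1)$, the overlap $\hat Q_{\{a,b\}}$ equals $N^{-2/3}\sigma^a\!\cdot\sigma^b$ at $\alpha=0$ and $n^{-2/3}\sigma^a\!\cdot\sigma^b$ at $\alpha=1$. Any finite list of rescaled traces is therefore, up to such factors, a list of averages $\langle g_j\rangle$ of polynomials.

Take $P=1+\sum_jg_j^2$. The vector $(1,\langle g_1\rangle,\langle g_2\rangle,\dots)/\langle P\rangle$ is bounded. Its mixed moments have the form $\mathbb E(\langle f_0\rangle/\langle P'\rangle)$ for larger blocks, so they agree asymptotically in the two models. In the Gaussian model $\langle P\rangle$ is tight, so every limit point of this vector has a positive first coordinate. Thus the rescaled traces have the same joint limit in both models.

Finally, for decreasing nonnegative sequences, convergence of all power sums with $p\ge2$ implies convergence in $\ell^2$. The sums with $p\ge3$ identify the coordinatewise limit, and the sum with $p=2$ gives convergence of norms. ∎

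## IV. Finite-size analysis of the susceptibility at and below the threshold

Both proofs in this Section use the following computation. Suppose that $O(N)$ bonds are fixed, with Gibbs average $\pi$. Suppose that every other pair carries an independent symmetric $\theta$ with $\mathbb E\theta^2=\varepsilon N^{-4/3}$, where $\varepsilon$ is bounded. Let $\Gamma=\prod(1+\theta_{ij}\sigma_i\sigma_j)$ over these pairs, and $R=N^{-2/3}\sigma^1\!\cdot\sigma^2$. Then $\mathbb E\Gamma=1$ and, uniformly in the spins,
$$\mathcal K:=\mathbb E\,\Gamma(\sigma^1)\Gamma(\sigma^2)=\exp\big(\tfrac12\varepsilon R^2+o(1)\big).\tag{17}$$
Under $\pi\otimes\pi$, the overlap $R$ is a sum of independent symmetric terms. There is one term for each component of the fixed graph, bounded by the mass of that component. Matrix norms below are Hilbert-Schmidt norms.

### A. Necessity of the condition

*Proof of Theorem 1(ii).* Appendix C shows that $d_k\Lambda_k^\infty\to1$. Hence, almost surely,
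$$k\,\Lambda_k^\infty(0)^{3/2}\to\frac2{3\pi}<0.22 .\tag{18}$$
We show that small rigid clusters produce too many eigenvalues for this to hold.

Pass to a subsequence on which $N^{1/3}\delta$ has a finite limit. Take $t=0$, and let the fixed bonds be the strong bonds of Section III. Their graph is now in its critical window, and (17) holds with $\varepsilon\le3N^{1/3}\delta$.

With probability at least $1/2$, the cluster masses lie in a fixed compact subset of $\ell^2$. On this event $\pi^{\otimes2}(e^{cR^2})$ is uniformly bounded for each $c$: finitely many clusters contribute a bounded amount to $R$, and the rest is sub-Gaussian with small variance. By the Paley-Zygmund inequality, $\pi(\Gamma)\ge1/2$ has conditional probability at least some $c_1>0$.

Let $N\to\infty$ and then $x\to0$. The number of tree clusters with mass in $[x,100x]$ is, in probability, asymptotic to [23]
$$\int_x^{100x}\frac{y^{-5/2}}{\sqrt{2\pi}}\,dy>0.265\,x^{-3/2}.$$
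For such a cluster, put $y_B=|B|^{-1}\sum_{i\in B}\xi_i\sigma_i$, where $\xi$ is a ground state of $B$. A strong bond has $\mathbb E(1-|\theta|)\le2\delta$, and the mean distance in a uniform tree is $O(|B|^{1/2})$. Hence $\mathbb E(1-\pi(y_B^2))=O(x^{1/2})$. With probability tending to one, we can therefore select $m=\lceil0.26\,x^{-3/2}\rceil$ of these clusters with $\pi(y_B^2)\ge0.99$.

For selected clusters, put
$$\psi_{BB'}=y_By_{B'}-\pi(y_By_{B'}),\qquad E_{BB'}=\pi(\psi_{BB'}\Gamma).$$
Averaging over the weak bonds gives $\mathbb E\|E\|^2=\pi^{\otimes2}(\Theta\mathcal K)$, where $\Theta=\sum\psi_{BB'}(\sigma^1)\psi_{BB'}(\sigma^2)$. The function $\Theta$ has mean zero and, by orthogonality, $L^2$ norm at most $2m$. The squared masses of the selected clusters sum to $O(x^{1/2})$. Deleting these clusters from $R$ thus changes $\mathcal K$ by $O(x^{1/4})+o(1)$ in $L^2$, and makes it independent of $\Theta$. Consequently $\mathbb E\|E\|^2=o(m)$.

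The matrix $\langle y_By_{B'}\rangle$ equals $\operatorname{diag}(\pi(y_B^2))+E/\pi(\Gamma)$. With probability at least $c_1/4$, it therefore has at least $k=\lceil0.25\,x^{-3/2}\rceil$ eigenvalues above $0.98$. The matrix $\sqrt{|B||B'|}\,\langle y_By_{B'}\rangle$ is a compression of $\chi$. Hence $\Lambda^N_k(0)\ge0.98\,x$, and so $k\Lambda_k^N(0)^{3/2}\ge0.24$. This holds for arbitrarily large $k$ with probability bounded below, which is incompatible with (18). ∎

### B. Power-law couplings

*Proof of Theorem 2.* The variable $\beta_c|J|$ has density proportional to $x^{-1-\mu}$ on $[x_0,\infty)$, and $\tanh^2x_0\le1/N$. Thus $I=\int_{x_0}^1x^{-1-\mu}\tanh^2x\,dx$ is bounded below, and
$$\delta\ge\frac{I}{(I+1/\mu)\cosh^21}\ge c\min(\mu,1).$$
Theorem 1(i) settles the case $\gamma=\infty$.

Suppose now that $\gamma_N=\mu N^{1/3}\to\gamma<\infty$. Integration by parts shows that the left side of (2) is $\beta^\mu(1-c_0\mu+O(\mu^2))+O(1/N)$. The same integral gives $\delta=O(\mu)$. So Theorem 1(ii) shows that the limit, once constructed, differs from $\Lambda^\infty$.

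Write $|J_e|=(1+v_eN^{-1/3})^{-1/\mu}$, and call $v_e$ the birth time of $e$. Birth times are i.i.d. and uniform. The bonds born before $v$ form the graph $\mathcal G(v)=G(N,(1+vN^{-1/3})/N)$. The strength $K(v)=\beta(t)|J|$ of a bond born at $v$ satisfies
$$\gamma_N\log K(v)\to t+c_0\gamma-v,\qquad \frac{K(v)}{K(v')}\ge e^{(v'-v)/\gamma_N}\quad(v<v'\le0).\tag{19}$$

We approximate $N^{-2/3}\chi$ in three steps. Each error is small in norm, in probability, after $N\to\infty$. By the Hoffman-Wielandt inequality, this controls the spectrum in $\ell^2$.

*Step 1: delete the bonds born after $L'$.* Take $\mathcal G(L')$ as the fixed graph in (17). Integrating $K(v)^2$ over $v>L'$ gives $\varepsilon\le C\gamma_NK(L')^2\le e^{-cL'}$ for large $L'$. The sum of the squared masses of $\mathcal G(L')$ has mean $O(L'^2)$ [24], so it is at most $L'^3$ with probability $1-O(1/L')$. This sum bounds both the sub-Gaussian variance of $R$ and $\|N^{-2/3}\pi(\sigma\sigma^{\mathsf T})\|^2$. Moreover,
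$$\mathbb E(\pi(\Gamma)-1)^2=\pi^{\otimes2}(\mathcal K-1),$$
$$\mathbb E\big\|N^{-2/3}\pi\big(\sigma\sigma^{\mathsf T}(\Gamma-1)\big)\big\|^2=\pi^{\otimes2}\big(R^2(\mathcal K-1)\big).$$
Both are $O(L'^6e^{-cL'})+o(1)$, so the error vanishes as $L'\to\infty$.

*Step 2: freeze the bonds born before $-L$.* Condition the Gibbs measure on all bonds of a spanning forest of $\mathcal G(-L)$ being satisfied. After a gauge transformation, each component of $\mathcal G(-L)$ becomes a single spin, and the later bonds still have independent uniform signs.

Correlations between different components of $\mathcal G(L')$ vanish, both before and after freezing. By $\ell^2$ convergence of the masses, it suffices to treat a fixed number of largest components. We use the following facts about them [16,25]: their surpluses are tight, their diameters divided by $N^{1/3}$ are tight, and their cycle lengths divided by $N^{1/3}$ are bounded away from zero in probability.

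By flip symmetry, $\chi_{ij}$ depends only on the union $\mathcal H$ of the simple paths from $i$ to $j$. Outside an event of small probability, for a large constant $A$, each such $\mathcal H$ has at most $AN^{1/3}$ bonds. It also has at most $A$ cycles, all longer than $N^{1/3}/A$.

Given $\mathcal G(L')$, the birth times of its bonds are i.i.d. uniform on $[-N^{1/3},L']$. So for large $L_0$, with probability close to one, the bonds of $\mathcal H$ born before $-L_0$ form a forest. The number of the other bonds of $\mathcal H$ is tight. By (19), for large $L$ their total strength is at most $K(-L)/2$, again with probability close to one.

Suppose that a bond $e$ of $\mathcal H$ born before $-L$ is violated. Flip the spins on one side of $e$ in its tree of the forest. This multiplies the Boltzmann weight by at least $e^{K(v_e)}$. The Gibbs probability of any such violation is thus at most $\sum_e e^{-K(v_e)}$. This sum has mean at most $A\int_{v<-L}e^{-K(v)}dv$, which tends to zero as $L\to\infty$ by (19). So freezing changes $\chi_{ij}$ by an amount that is small in probability, uniformly over these pairs. Summing over the pairs gives the required bound in norm.

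*Step 3: keep the $m$ heaviest spins.* Let $x_1\ge x_2\ge\cdots$ be the masses of the contracted spins, and put $\kappa=2(L+L')$. The mean number of bonds between spins $i$ and $j$ is at most $\kappa x_ix_j$. Deleting the spins of index above $m$ changes an entry only if some simple path between its endpoints contains such a spin, possibly as an endpoint. The conditional mean of the squared error is therefore at most
$$4\Big(\sum_{i>m}x_i^2\Big)\sum_{p\ge0}(p+1)\kappa^p\sum_{i_1,\dots,i_p\text{ distinct}}x_{i_1}^2\cdots x_{i_p}^2 .$$
The series is bounded on compact subsets of $\ell^2$. Indeed, choose $m_0$ with $\kappa\sum_{i>m_0}x_i^2\le1/2$, and note that each of the first $m_0$ indices occurs at most once. The error thus vanishes as $m\to\infty$.

It remains to let $N\to\infty$ at fixed $m,L,L'$. The masses converge by [16], and the bonds converge to the Poisson processes of Section II. If $\gamma>0$, their strengths converge to (4). The three steps then show that the laws of $\Lambda^N$, at any finite set of times, form a Cauchy sequence for the Prokhorov metric, with the stated limit.

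If $\gamma=0$, bonds born after $t$ disappear. Those born before $t$ diverge in strength, each one dominating all later ones. Every component at time $t$ then freezes into a single pair of opposite configurations, and contributes one eigenvalue equal to its mass. For $L,L'>|t|$, these masses converge to $x(t)$ as $m\to\infty$, by the graphical construction of the coalescent [16].

Finally, let finite values $\gamma_j$ tend to $\gamma\in[0,\infty]$. Choose $N_j\to\infty$ and $\mu_j$ so that $\mu_jN_j^{1/3}$ is within $1/j$ of $\gamma_j$, and the law of $\Lambda^{N_j}$ is within $1/j$ of that of $\Lambda^{\gamma_j}$. The convergence just proved applies along this sequence, and gives continuity in $\gamma$. ∎

## V. Finite-size fluctuations of the critical temperature

The minimal eigenvalue of $\chi^{-1}$ is $\lambda=N^{-2/3}/\Lambda_1^N$. We place the pseudo-critical point where $\lambda$ falls to $\ell N^{-2/3}$, for a given level $\ell>0$. A finite sample may cross this level more than once, so we define
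$$t^N_{\ell,L}=-L+\operatorname{Leb}\{t\in[-L,L]:\Lambda_1^N(t)<1/\ell\}.\tag{20}$$
When $\Lambda_1^N$ crosses $1/\ell$ only once in $[-L,L]$, from below, this is the crossing point. The pseudo-critical inverse temperature is $\beta(t^N_{\ell,L})$.

**Theorem 3.** *In each of the two cases below, the limit $\Lambda_1$ is nondecreasing in $t$. Let $t_\ell=\inf\{t:\Lambda_1(t)\ge1/\ell\}$. Then $t^N_{\ell,L}$ converges in law to $\max(-L,\min(t_\ell,L))$.*

*(i) Suppose $N^{1/3}\delta\to\infty$. Then $\Lambda_1^\infty$ is strictly increasing. Almost surely, as $\ell\to\infty$, we have $t_\ell\to-\infty$ and*
$$t_\ell^2/4-\ell\to-\phi_1,$$
*which has the TW law.*

*(ii) Suppose the couplings are as in Theorem 2, with $\gamma=0$. As $\ell\to\infty$,*
$$\frac{t_\ell^2}{2\ell}-\frac32\log\ell+\log\log\ell$$
*converges in law to a shifted Gumbel variable.*

For Gaussian couplings $t\simeq2N^{1/3}(\beta-1)$, and Eq. (1) reads $\ell\simeq t^2/4+\phi$. Part (i) thus establishes the relation of [1] for the exact susceptibility, at the high-temperature end of the critical window. The limiting $\lambda$ is strictly monotone, so the minimum used in [1] to define a critical temperature has no counterpart in the limit.

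*Proof.* (i) Let $h(u)=\mathbb E_g(u-\Sigma)_+^{1/2}$, so that $\Lambda_1^\infty=h/(2h')$. If $\Sigma$ is truncated at $K$, then $h(u)$ is proportional to the integral of $\exp(-\frac12\sum d_ky_k^2)$ over the ball
$$y_1^2+\dots+y_K^2\le u+\sum_{k=2}^Kd_k^{-1}.$$
This constraint is convex in $(y,u)$. By Prékopa's theorem and a passage to the limit, $h$ is log-concave.

Put $b_k=1/(\ell+d_k)$ for $k\ge1$, and $b_0=b_{-1}=1/\ell$. As a function of $t/2=u+\Xi$, the product $h(u)e^{-\ell u/2}$ is proportional to the density $p$ of $m_\ell+\sum_{k\ge-1}b_k(g_k^2-1)$, where
$$m_\ell=\frac3\ell+\Xi+\sum_{k\ge2}\Big(b_k-\frac1{d_k}\Big).$$
The characteristic function of $p$ has modulus $\prod_k(1+4\xi^2b_k^2)^{-1/4}$, which decays faster than exponentially. Hence $h$ is analytic. Since $h(u)\sim\sqrt u$ at infinity, $h'/h$ is not constant, and so it is strictly decreasing. The equation $\Lambda_1^\infty(t)=1/\ell$ says exactly that $t/2$ is the mode of $p$.

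We now locate the mode. Differentiating the characteristic function gives, with $\mathcal E$ a standard exponential variable,
$$(x-m_\ell)\,p(x)=\sum_kb_k\big(\mathbb E\,p(x-2b_k\mathcal E)-p(x)\big).$$
At the mode, the right side is at most $4\|p''\|_\infty\sum b_k^3$ in absolute value. Since $d_k\sim\bar\phi_k$, we have $\sum b_k^2\asymp\ell^{-1/2}$ and $\sum b_k^3\asymp\ell^{-3/2}$. Chebyshev's inequality gives $\max p\ge c\ell^{1/4}$. Fourier inversion gives
$$\|p''\|_\infty\le\int\xi^2(1+\xi^2/\ell^2)^{-c\ell^{3/2}}d\xi=O(\ell^{3/4}).$$
Therefore $t_\ell/2=m_\ell+O(1/\ell)$.

For large $k$ and $Ck^{-1/3}\le s\le k^{2/3}/2$, it is known that
$$\mathbb P(|\phi_k-\bar\phi_k|>s)\le \frac{C\log k}{k^{2/3}s^2}$$
([6]; see [9, Eq. (2.2)]). Integrating in $s$ and using the Borel-Cantelli lemma, we get $\sum_k k^{-3/4}|\phi_k-\bar\phi_k|<\infty$ almost surely.

Put $z=\ell-\phi_1$, so that $b_k=1/(z+\phi_k)$ for $k\ge1$. Replacing $\phi_k$ by $\bar\phi_k$ in these terms changes $m_\ell$ by at most $C\sup_kk^{3/4}(z+\bar\phi_k)^{-2}=O(z^{-7/8})$. Comparing the sum with an integral then gives
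$$m_\ell=\frac1\pi\int_0^\infty\Big(\frac{\sqrt x}{z+x}-\frac1{\sqrt x}\Big)dx+O(z^{-7/8})=-\sqrt{\ell-\phi_1}+O(\ell^{-7/8}).$$
Squaring proves the limit in (i).

(ii) The largest mass $x_1(t)$ is nondecreasing. We use the following classical result [26]. Let $\epsilon\to0$ with $\Theta=N\epsilon^3\to\infty$, and let $\mathcal C_1$ be the largest component of $G(N,(1-\epsilon)/N)$. Then
$$\big(-\log(1-\epsilon)-\epsilon\big)|\mathcal C_1|-\log\Theta+\tfrac52\log\log\Theta$$
converges to a shifted Gumbel variable. By a diagonal argument, so does
$$\tfrac12t^2x_1(t)-\log|t|^3+\tfrac52\log\log|t|^3$$
as $t\to-\infty$. Now $t_\ell>t$ exactly when $x_1(t)<1/\ell$. For $t^2\sim3\ell\log\ell$, the centering equals $\frac32\log\ell-\log\log\ell+\text{const}+o(1)$. This proves the limit in (ii).

In both cases, $\mathbb P(\Lambda_1(t)=1/\ell)=0$ for almost every $t$. In (i) this follows from strict monotonicity. In (ii) it holds because the masses have an absolutely continuous intensity [23]. The moments of the Lebesgue measure in (20) are integrals of finite-dimensional probabilities, so they converge by Theorems 1 and 2. ∎

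## VI. Discussion and conclusions

The threshold sought in [1] exists, but it is not at $\mu=4$ or at any other fixed exponent. One large coupling creates an outlier of the coupling matrix, whereas in the spin system it only locks two spins together. Random-matrix behavior fails only when rigid clusters reach the size $N^{2/3}$ of the largest susceptibility eigenvalue. By (19), this is also the regime in which moving across the critical window changes $\beta$ by a factor that no longer tends to one.

Theorems 2 and 3 give a route from the multiplicative coalescent to the TW law. One puts the couplings (4) on the coalescent, lets $\gamma\to\infty$, and then lets $\ell\to\infty$. This uses Theorem 1(i) down to its threshold, with $N\delta^3$ diverging arbitrarily slowly.

Several questions remain. We have no closed form for $\Lambda^\gamma$ when $0<\gamma<\infty$, and we have constructed the crossover only for pure power laws. Our convergence is finite-dimensional in $t$, so it covers (20) but not the first crossing of the level at finite $N$. Graphs with prescribed degrees and finite-dimensional lattices lie outside the argument.

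## Appendix A: Statistics of the clusters

Here we prove Lemma 1. For $\theta=\tanh\beta J$, we have $d\theta^2/d\log\beta\ge2\theta^2(1-\theta^2)$. Since $\theta^2$ is monotone in $\beta$, Eq. (2) gives $N\mathbb E\theta^2(1-\theta^2)=\delta+O(N^{-1/3})$ for bounded $t$. Hence $\beta(t_a)/\beta(t_b)=1+O(n^{-1/3})$. By concavity of $\tanh$,
$$(\theta_a-\theta_b)^2\le Cn^{-1/3}|\theta_a^2-\theta_b^2|,\qquad\text{so}\qquad N\mathbb E(\theta_a-\theta_b)^2=O(\tau n^{-2/3}).$$
Monotonicity also gives $N\mathbb E|\theta^T-\tanh^{|T|}(\beta_cJ)|=O(\tau n^{-1/3})$. Since
$$\vartheta_T=\frac{\mathbb E[(1-\tanh^4\beta_cJ)\,\theta^T]}{1-A_4/N},$$
the deterministic assertions follow.

Let $S_j$ be the sum of the $j$-th powers of the component sizes of $G(N,(1-\epsilon)/N)$. Janson and Luczak [27] proved that, for $j\ge2$,
$$\mathbb ES_j=O(N\epsilon^{3-2j}),\qquad \operatorname{Var}S_j=O(N\epsilon^{3-4j}).$$
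They also proved that $\mathbb ES_j=N\epsilon^{3-2j}(1+O(1/(N\epsilon^3)))$ for $j=2,3$. Taking $\epsilon=\delta$, with $j$ large and with $j=2$, gives the first two claims of (a).

The expected number of strong cycles of length $k$ is at most $(1-\delta)^k/(2k)$. Given one of them, the size of its cluster is dominated by a sum of $k$ independent cluster sizes. Therefore
$$\mathbb E\sum_{B\text{ not a tree}}|B|^2\le C\sum_k\frac{(1-\delta)^k}{k}\big(k\delta^{-3}+k^2\delta^{-2}\big)=O(\delta^{-4}).$$
Multiplying by $\tau/N$ completes (a). It also shows that these clusters are negligible in (b) and (c).

Now keep each strong bond with probability $\theta^T$. Unconditionally, the result is $G(N,p_T)$ with $p_T=\mathbb E[\theta^T\tanh^4\beta_cJ]$, and $1-Np_T\ge\delta$. On a tree cluster, $\pi_B(\sigma_i^T\sigma_j^T)$ is the probability that $i$ and $j$ remain connected. So $s_T/\vartheta_T$ is, up to the non-tree clusters, a conditional expectation of $S_2$. Conditioning reduces variance, and hence, with probability tending to one,
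$$s_T=\frac{N\vartheta_T}{1-Np_T}+\tilde O(n^{-1/2}).\tag{A1}$$

For $T=\{a,b\}$ we have $1-Np_T=\tau(1+O(n^{-1/3}))$, and
$$N\vartheta_T+Np_T=1+\tfrac12(t_a+t_b)N^{-1/3}+O(\tau n^{-2/3}).$$
This gives the first half of (b).

For $|T|=k\ge4$, the ratio in (A1) is $(A_k-A_{k+4})/(1-A_{k+4})+o(1)$. Its denominator is a sum of $k/2+1$ decreasing differences $A_j-A_{j+2}$, and its numerator consists of the last two. This proves (c).

Finally, the three paths joining three vertices of a tree use each bond of their union exactly twice. For a triangle at a single temperature, $s_{TUV}/\vartheta_a^{3/2}$ is therefore the corresponding conditional expectation of $S_3$, up to the non-tree clusters. It equals $N\tau^{-3}(1+O(n^{-1/3}))$ with probability tending to one. For unequal temperatures, the sum over triples lies between its values at the two extreme temperatures. This completes (b). ∎

## Appendix B: Percolation bound on the overlaps

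Here we prove Lemma 2. Choose $\epsilon\to0$ so slowly that $n^\epsilon\to\infty$ and $\max w_B\le n^{-1/2+\epsilon}$. Put $u_0=n^{1/6+\epsilon}$, and
$$M_a=\Big\langle\cosh\Big(u_0^{-1}\sum_iw_i\sigma_i\sigma_i'\Big)\Big\rangle,$$
with both replicas at temperature $t_a$. We first show that
$$\mathbb E\,Z_aM_a\le C.\tag{B1}$$

The first step is the information-percolation inequality [21,22], which we rederive in the form needed. Let $\mathsf m$ be the unnormalized measure, and $\sigma_I$ a product of spins. As a function of one bond $\theta$, the ratio $\mathsf m(\sigma_I)^2/\mathsf m(1)$ has the form $(x+\theta y)^2/(Z+\theta z)$, with $|x\pm y|\le Z\pm z$. Its average over the sign of $\theta$ is
$$\Phi(\theta)=\frac{x^2}Z+\frac{\theta^2(yZ-xz)^2}{Z(Z^2-\theta^2z^2)}\le(1-\theta^2)\Phi(0)+\theta^2\Phi(1).$$
If $|z|=Z$, then $\Phi$ is constant, with the convention $0/0=0$.

By gauge invariance, we may randomize the signs of the strong bonds in tree clusters. Apply the inequality to these bonds and to all non-strong bonds, one at a time. Each becomes *open*, with value $\pm1$, with probability $\theta^2$, and otherwise disappears. Regard each non-tree cluster as connected.

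In the resulting system, $\mathsf m(\sigma_I)=0$ unless every component contains an even number of points of $I$. In any case the ratio is at most $\mathsf m(1)$, whose average over the signs is one. Expanding the hyperbolic cosine gives
$$\mathbb E\,Z_aM_a\le\mathbb E\prod_{\mathcal C}\cosh(w_{\mathcal C}/u_0),$$
where $\mathcal C$ runs over the components and $w_{\mathcal C}$ is the total weight of $\mathcal C$.

Add a root of weight $1/u_0$, joined to each $\mathcal C$ with probability $1-e^{-w_{\mathcal C}/u_0}$. Let $\mathcal U$ be the total weight joined to it. Since $\log\cosh y\le2y(1-e^{-y})$, Jensen's inequality bounds the last expectation by $\mathbb Ee^{2\mathcal U/u_0}$.

Call *pieces* the components formed by the strong bonds alone, after the above thinning. Two pieces $K,K'$ are joined with probability at most $1-e^{-\kappa w_Kw_{K'}}$, where $1\le\kappa\le1+O(n^{-1/3})$. Lemma 1, together with the identification of the moments in Appendix A, gives
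$$\mathbb E\sum_K w_K^2\le1+O(n^{-1/3}),\qquad \mathbb E\sum_K w_K^3\ge\tfrac12n^{-1/2}.$$
These bounds hold for all $\alpha$, even if one cluster is forced to be present or absent.

Explore from the root by Sellke's construction [28]. A piece $K$ is reached when the explored weight exceeds an exponential variable $\xi_K$ of rate $\kappa w_K$. With $F(u)=\sum_Kw_K\mathbf 1(\xi_K\le u)$, we get
$$\mathbb P(\mathcal U>u)\le\mathbb P\big(1/u_0+F(u)>u\big).$$
Let $\Delta=n^{-1/3+\epsilon}$. The inequality $1-e^{-y}\le y-y^2/3$ on $[0,1]$ gives $\mathbb EF(u)\le u(1-\Delta/7)$ at $u=u_0$. Concavity extends this to all $u\ge u_0$. Also $1/u_0=o(\Delta u_0)$.

The variable $F(u)$ is a sum of independent terms in $[0,n^{-1/2+\epsilon}]$, one for each cluster. Chernoff's bound gives, for $u\ge u_0$,
$$\mathbb P(\mathcal U>u)\le\exp(-c\Delta^2n^{1/2-\epsilon}u)=\exp(-cn^{2\epsilon}u/u_0).$$
This proves (B1). The same proof covers $n$ single sites with any symmetric i.i.d. couplings such that $n\mathbb E\theta^2=1+O(n^{-1/3})$.

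It remains to remove the weight $Z_a$. Let $M=\prod_{a\le r}M_a\ge1$ and $\mathcal V=\sum_iv_i\sigma_i^T$. For two distinct replicas $a,b\in T$, the product of $\langle\sigma_I\rangle$ over the replicas of $T$ is at most $\frac12(\langle\sigma_I^a\rangle^2+\langle\sigma_I^b\rangle^2)$ in absolute value. Expanding the hyperbolic cosine shows that $\langle\cosh(\mathcal V/u_0)\rangle\le M$.

Put $\eta=1/\log^2n$ and $\rho=2u_0/\eta$. By Jensen's inequality,
$$\langle e^{2|\mathcal V|/\rho}\rangle\le(2M)^\eta,\qquad\text{and hence}\qquad \langle P^2\rangle=\tilde O(M^\eta).$$
Suppose $T$ meets $m$ blocks. Since $\mathcal V=0$ when one of them is void, the Cauchy-Schwarz inequality gives
$$[e^{|\mathcal V|/\rho}]\le1+\tilde O(1)\,[\iota_1]\,M^{m\eta}.$$
Now $[\iota_1]\le(\mathcal Z/\zeta)^{(m+1)\eta}$ and $\zeta^{-\eta}\le e^2$. Therefore
$$[\iota_1]\,M^{m\eta}\le C\prod_{a\le r}(Z_aM_a)^{(m+1)\eta}.$$
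By Hölder's inequality and (B1), the right side has bounded expectation. ∎

## Appendix C: The Gaussian model

Here we prove Lemma 6. We adapt the sphere-to-cube comparison of Du and Huang [8,9], which was extended for partition functions in [10]. We use (B1) in place of their localization estimates.

Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and let $\beta^2=1+tn^{-1/3}$. Let $Z_c$ and $Z_s$ be the averages of $\exp(\frac\beta2x^{\mathsf T}Wx-n\beta^2/4)$ over the cube and over the sphere $|x|^2=n$. The subscript $s$ marks spherical quantities, and $q=x^1\!\cdot x^2/n$.

**The sphere.** Put $d_k^{(n)}=n^{2/3}(\lambda_1-\lambda_k)$ and $\Xi_n=\sum_{k\ge2}1/d_k^{(n)}-n^{1/3}$. We use the joint convergence in law
$$\big((1/d_k^{(n)})_{k\ge2},\,\Xi_n\big)\to\big((1/d_k)_{k\ge2},\,\Xi\big)\quad\text{in }\ell^2\times\mathbb R$$
([6, Sec. 6]; [9, Sec. 4]). By Skorokhod's theorem we may take this convergence to be almost sure.

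In the eigenbasis, set $y=\sqrt\beta\,n^{-1/3}x$. The Gibbs weight is $\exp(-\frac12\sum d_k^{(n)}y_k^2)$, on the sphere $|y|^2=n^{1/3}+t/2+o(1)$. Eliminating $y_1$ shows that $\langle y_k^2\rangle_s$ is given by (3), with $d^{(n)}$ in place of $d$ and with $u=t/2-\Xi_n+o(1)$.

The corresponding sums $\Sigma_n$ converge to $\Sigma$ in $L^2$, and have bounded moments of every order. Their densities converge uniformly, because three factors of the characteristic function already give an integrable bound. Hence the denominators in (3) converge uniformly to
$$F(u)=\mathbb E_g(u-\Sigma)_+^{-1/2}.$$
This function is bounded and continuous. It is positive because $\sum1/d_k=\infty$.

Weighting by $g_k^2$ adds $2\mathcal E/d_k$ to $\Sigma$, where $\mathcal E$ is an independent standard exponential variable. Thus
$$d_k\Lambda_k^\infty=\frac{\mathbb E\,F(u-2\mathcal E/d_k)}{F(u)}\to1\qquad(k\to\infty).$$
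The same observation gives
$$\langle y_{k_1}^2\cdots y_{k_p}^2\rangle_s\le C_p\prod_j\big(1+d^{(n)}_{k_j}\big)^{-1},$$
with a random constant independent of $n$ and of the indices. It follows that the spectrum of $n^{-2/3}\chi_s$ converges in $\ell^2$, jointly in $t$. It also follows that each $\langle(n^{1/3}q)^{2p}\rangle_s$ is tight.

By [7], $\log Z_s=O_{\mathbb P}(\log^{3/2}n)$ at inverse temperature $1+n^{-1/3}\sqrt{\log n}$. If $\beta W$ is realized as a Brownian motion in $\beta^2$, then $Z_s$ is a nonnegative martingale. Markov's inequality therefore shows that, at our $\beta$, we have $Z_s\ge\exp(-\log^{8/5}n)$ with probability tending to one.

**From the sphere to the cube.** Write $W=O\operatorname{diag}(\lambda)O^{\mathsf T}$, and let $\mathbb E'$ average over the Haar matrix $O$. For two points with overlap $q$, the quadratic forms add up to
$$(1+q)\,\xi^{\mathsf T}W\xi+(1-q)\,\xi'^{\mathsf T}W\xi',$$
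where $\xi,\xi'$ are orthogonal points of the sphere. The $\mathbb E'$-average of the product of the two Boltzmann weights is thus even and convex in $q$. In particular, it increases with $|q|$.

Let $|q|\le n^{-0.3}$ be a possible overlap on the cube. Consider the adjacent interval of length $2/n$ on the side away from zero. By Stirling's formula, the probability of $q$ for two uniform points of the cube is $1+o(1)$ times the probability of this interval for two uniform points of the sphere. Hence, for integers $p\ge0$,
$$\mathbb E'\,Z_c^2\big\langle q^{2p}\mathbf 1(|q|\le n^{-0.3})\big\rangle\le(1+o(1))\,Z_s^2\langle q^{2p}\rangle_s.\tag{C1}$$

Let $\mathcal A$ be the event that $\langle\mathbf 1(|q|>n^{-0.3})\rangle\le e^{-n^{0.01}}$. Apply (B1) to the couplings tilted by $\cosh(\beta W_{ij})$. This gives $\mathbb EZ_c\mathbf 1_{\mathcal A^c}\le Ce^{-n^{0.02}}$. So $\mathbb E'Z_c\mathbf 1_{\mathcal A^c}\le n^{-3}Z_s$ with probability tending to one.

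Put $X=\mathbf 1_{\mathcal A}Z_c/Z_s$. By rotation invariance, $\mathbb E'Z_c=Z_s$ and $\mathbb E'Z_cO^{\mathsf T}\chi O=Z_s\chi_s$, with $\chi_s$ written in the eigenbasis. Therefore
$$\mathbb E'X=1+o(1),\qquad \|\mathbb E'XO^{\mathsf T}\chi O-\chi_s\|=o(1).$$
Since $\langle q^{2p}\rangle\ge n^{-p}$, Eq. (C1) gives
$$\mathbb E'X^2\langle q^{2p}\rangle\le(1+o(1))\langle q^{2p}\rangle_s .$$

The case $p=0$ shows that $X\to1$ in probability. Since $\|\chi\|^2=n^2\langle q^2\rangle$, the case $p=1$ shows that
$$\mathbb E'\|XO^{\mathsf T}\chi O-\chi_s\|^2=o(\|\chi_s\|^2),$$
which gives the convergence of the spectrum. General $p$ gives tightness of the overlap moments. Finally,
$$\log Z_a=\log Z_c+\frac{n\beta^2}4-\frac\beta2\operatorname{Tr}W-\sum_{i<j}\log\cosh(\beta W_{ij})=\log Z_c+O_{\mathbb P}(1),$$
which gives the lower bound on $Z_a$. ∎
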